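# Certifying Calibrated Rankings: The Top Three of Five Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic rankers are checked on short lists and used on long ones. Thies et al. (2026) arranged the calibration notions for label ranking in a hierarchy and showed that, at a fixed number of items, its lower levels do not imply full-rank calibration. We prove that for the standard models the hierarchy collapses once many items are available. For a Plackett–Luce reward model with exchangeable responses, calibration on the top $j$ of $k$ responses implies full-rank calibration at every list length **if and only if $j\ge3$ and $k\ge5$**. It then also implies calibration conditional on the prompt and the annotator. The collapse is robust: for one explicit five-item statistic $\Delta$, the smooth full-rank calibration error at every length $k\ge5$ lies between $\Delta/C$ and $Ck^3\Delta^{1/6}$. Without exchangeability, five items still control calibration on most subsets of any fixed size in a large item set, for both Plackett–Luce and Mallows models. For Thurstone's model, no finite list length suffices.

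## 1. Introduction

Probabilistic label ranking (ProLR) predicts a distribution over the orderings of a set of items. The prediction is calibrated if rankings occur with the probabilities it announces. A list of $k$ items has $k!$ rankings, so calibration can be measured directly only for small $k$. Applications need more. A reward model in reinforcement learning from human feedback (RLHF) may be evaluated on four responses and then asked to order hundreds.

Thies et al. (2026) defined full-rank, sub-$k$ and top-$k$ calibration. They gave examples in which calibration on sub-rankings fails to imply calibration on full rankings, including for Plackett–Luce and Mallows models. They also observed that the expected calibration error (ECE) becomes uninformative on long lists. They therefore suggested testing lists of increasing length, and asked for metrics suited to rankings. This leaves a basic question: *can such a test ever stop?*

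It can stop at five. Separations at five or more items cannot persist when the items form an exchangeable sequence, as responses sampled from a language model do. Below this threshold they do persist.

| Model | Calibration verified on | Implies calibration at all lengths? |
|---|---|---|
| Plackett–Luce | top 3 of 5 | **Yes** (Theorem 4.2) |
| Plackett–Luce | full rankings of 4, and top 2 of every $k\le K$ | No, for any $K$ (Theorem 4.4) |
| Thurstone | full rankings of $K$ | No, for any $K$ (Theorem 4.6) |

*Table 1. Overview for exchangeable responses.*

**Contribution.**

1. **An exact threshold.** We determine which top-$j$-of-$k$ conditions force a Plackett–Luce reward model to be calibrated at all lengths. The true preferences need not follow any parametric model.
2. **One metric for all lengths.** A bounded five-item statistic controls the full-rank error with a loss polynomial in the list length. No bound on the scores is needed.
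3. **Other settings and models.** The collapse extends to ordinary label ranking with many labels, for Plackett–Luce and Mallows models. It fails at every level for Thurstone's model.

## 2. Related Work

**Probabilistic Calibration.** We measure error with Lipschitz tests, following Kakade and Foster (2008) and Błasiok et al. (2023). Gopalan et al. (2024) study the statistical and computational obstacles to auditing many classes. Our statistic uses a positive definite kernel, as do the tests of Widmann et al. (2019). Theirs compares two observations, whereas ours compares two disjoint pairs within one ranking. Calibration on subpopulations (Hébert-Johnson et al., 2018) is normally an additional requirement. Here it is a consequence.

**Calibration in Label Ranking and RLHF.** The closest work is Thies et al. (2026), whose notions we adopt. Halpern et al. (2025) construct ensembles of rewards that are calibrated on pairs. Neither derives calibration on long lists from calibration on short ones.

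**Quasirandomness and Finite Forcibility.** The device of writing a square as an expectation over a few ranked points goes back at least to the five-point independence test of Hoeffding (1948). Four-point patterns characterize uniformity (Yanagimoto, 1970; Král' and Pikhurko, 2013). Glebov et al. (2015) and Hàn et al. (2020) exhibit further limits of permutations and words that are determined by finitely many pattern densities. The limits of Mallows and Luce permutations were found by Starr (2009) and Borga et al. (2025).

Those forcing results identify one specified limit at a time. Calibration requires a single condition that works for arbitrary mixtures of arbitrary score distributions and sees only score differences.

**Other Ingredients.** The Plackett–Luce likelihood is the partial likelihood of Cox (1972), and our cumulative residuals resemble the model checks of Lin et al. (1993). The Thurstone counterexample uses iterated integrals (Chen, 1957) and an independence argument of Deneufchâtel et al. (2011). Hakavuori (2020) shows that solutions of polynomial differential equations are critical points of some truncated iterated-integral map. We show that the curve of Thurstone's model never is.

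## 3. Probabilistic Label Ranking

**Notation.** The items are $[m]$, and $\mathcal S_m$ is the set of their rankings. A context $X$ and a ranking $\Pi$ have an arbitrary joint law. A model $h$ maps contexts to distributions on $\mathcal S_m$.

A *$k$-list* $B$ is an ordered tuple of $k$ distinct items. We write $\Pi_B\in\mathcal S_k$ for the ranking induced on it and $h_B(X)$ for the predicted law of $\Pi_B$. The uniform average over $k$-lists is $\operatorname{avg}_B$. Total variation distance is $\mathrm{TV}$, and $\sigma(t)=1/(1+e^{-t})$. The letter $C$ denotes absolute constants that may change from line to line.

**Score Models.** Given scores $s=s(x)\in\mathbb R^m$, let $q^s$ be the law of the decreasing order of $s_i+\xi_i$, with i.i.d. noise $\xi_i$. Standard Gumbel noise gives the *Plackett–Luce* (PL) model, which selects items successively with probabilities proportional to $\theta_i=e^{s_i}$. Standard normal noise gives *Thurstone's model*. Standard logistic noise gives the *logistic model*, which we use only in proofs.

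In each case $h_B(x)=q^{s_B}$, and this law carries the same information as the score differences on $B$. We use two further facts.

- **(S1)** Changing one score by $t$ changes $q^s$ by at most $|t|/2$ in TV, since the noise densities are unimodal and bounded by $1/2$.
- **(S2)** Let $W(d)$ be the probability of winning a comparison with score advantage $d$. Coupling the noise gives
$$\mathrm{TV}(q^s,q^{s'})\le\sum_{i<j}|W(s_i-s_j)-W(s'_i-s'_j)|.$$

**Mallows Model.** Here $h(x)[\pi]\propto e^{-\lambda d(\pi,\tau)}$, where $d$ is the Kendall distance. The centre $\tau$ and the parameter $\lambda\ge0$ may depend on $x$.

**Response Streams.** A *stream* consists of a random variable $Z$, real scores $(s_i)_{i\ge1}$ and a random linear order on $\mathbb N$. Their joint law must be invariant under finite permutations of the indices. The first $m$ indices form a ProLR problem for every $m$.

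In RLHF, $Z$ records the prompt and the annotator. Responses are drawn i.i.d. given the prompt, and $s_i$ is the reward of response $i$. The annotator may rank by any utility that depends on $Z$, the response and independent noise, breaking ties at random.

## 4. Collapse of the Calibration Hierarchy

We first fix the calibration notions, then give the implications, and finally show that they are sharp. Appendix A contains the proofs.

**Calibration on Short Lists.**

**Definition 1.** Let $1\le j<k\le m$. A model is *$(j,k)$-calibrated* if, for every $k$-list $B$, the conditional law of the ordered top $j$ items of $\Pi_B$ given $h_B(X)$ equals their law under $h_B(X)$.

The case $(k-1,k)$ is sub-$k$ calibration, and $(m-1,m)$ is full-rank calibration. For PL models the top-1 probabilities determine the whole prediction, so $(j,m)$ is top-$j$ calibration.

**Definition 2.** A *$(j,k)$-test* is a function $F(q,\rho)\in[-1,1]$ of a law $q$ on $\mathcal S_k$ and a ranking $\rho\in\mathcal S_k$. It must be 1-Lipschitz in $q$ for TV and depend only on the ordered top $j$ items of $\rho$. Put
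$$R_F(q,\rho)=F(q,\rho)-\sum_{\rho'}q[\rho']F(q,\rho'),\qquad e_F(B)=\mathbb E\,R_F(h_B(X),\Pi_B).$$
The *pooled* and *averaged* smooth calibration errors are
$$\varepsilon_{j,k}=\sup_F|\operatorname{avg}_Be_F(B)|,\qquad \bar\varepsilon_{j,k}=\operatorname{avg}_B\sup_F|e_F(B)|.$$
For $j=k-1$ we write $\varepsilon_k$ and $\bar\varepsilon_k$.

We have $\varepsilon_{j,k}\le\bar\varepsilon_{j,k}$, with equality for streams. Moreover, $\bar\varepsilon_{j,k}=0$ exactly when the model is $(j,k)$-calibrated.

**A Five-Item Statistic.** On a list with scores $s_1,\dots,s_5$, define
$$p_{ij}=\sigma(s_i-s_j),\qquad r_{ij}=\mathbf 1\{i\succ j\}-p_{ij},\qquad \kappa_{ij}=1-2p_{ij}.$$

**Definition 3.** Let $A$ be the event that the winner of $\{1,2\}$ and the winner of $\{3,4\}$ both precede item 5. Set
$$T=r_{12}\,r_{34}\left(e^{-|s_1-s_3|-|s_2-s_4|}+\kappa_{12}\kappa_{34}\right)\mathbf 1_A,\qquad \Delta=\mathbb E\operatorname{avg}_BT(s_B,\Pi_B).$$

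Within a long ranking, item 5 selects a cutoff. The two pairs are nearly independent measurements of the pairwise error above that cutoff, so their product averages to a square. Errors in different contexts, or at different heights of one ranking, therefore cannot cancel.

**Theorem 4.1.** *For every PL model on $m\ge5$ items and every law of $(X,\Pi)$, we have $|\Delta|\le C\varepsilon_{3,5}$. For all $2\le k\le m$,*
$$\varepsilon_k\ \le\ \mathbb E\sup_F\big|\operatorname{avg}_BR_F(h_B(X),\Pi_B)\big|\ \le\ Ck^3\Big(|\Delta|+\frac1m\Big)^{1/6},$$
*where $F$ ranges over $(k-1,k)$-tests.*

The supremum is inside the expectation, so the test may be chosen after seeing the context. For streams this gives an exact collapse.

**Theorem 4.2.** *For a PL model on a stream, the following are equivalent.*

1. *The model is $(3,k)$-calibrated for some $k\ge5$.*
2. *$\Delta=0$.*
3. *For every $k$ and every $\rho\in\mathcal S_k$, almost surely*
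$$P(\Pi_{[k]}=\rho\mid Z,s_1,\dots,s_k)=q^{(s_1,\dots,s_k)}[\rho].$$
4. *The model is full-rank calibrated at every list length.*

*Moreover, $0\le\Delta/C\le\varepsilon_k\le Ck^3\Delta^{1/6}$ for every $k\ge5$.*

**Label Ranking without Exchangeability.** When labels have identities, pooling can hide errors on individual lists. The collapse also holds when each list is tested separately.

**Theorem 4.3.** *For every $k$ and $\delta>0$ there is $\eta>0$ with the following property. For any law of $(X,\Pi)$ on $m\ge1/\eta$ items, every PL or Mallows model with $\bar\varepsilon_{3,5}\le\eta$ satisfies $\bar\varepsilon_k\le\delta$.*

**Sharpness.** Below the threshold, exact calibration is compatible with a complete failure on long lists.

**Theorem 4.4.** *For every $K$ and $\delta>0$ there is a stream on which the PL model is sub-4 calibrated and $(2,k)$-calibrated for all $3\le k\le K$, yet the following holds as $k\to\infty$. The predicted probability that the best of $k$ items has maximal score tends to a limit above $1-\delta$, while the true probability tends to $0$.*

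**Corollary 4.5.** *For PL models on streams, $(j,k)$-calibration implies full-rank calibration at every length if and only if $j\ge3$ and $k\ge5$.*

Exchangeability alone does not cause the collapse.

**Theorem 4.6.** *For every $K$ there is a stream on which Thurstone's model is sub-$K$ calibrated, yet the following holds as $k\to\infty$. The predicted probability that the best of $k$ items has maximal score tends to $1$, while the true probability tends to $0$.*

## 5. Calibration of RLHF Reward Models

**Evaluation Metric.** Draw $n$ independent prompts and annotators. For each, sample five responses and record the ordered top three. This determines $T$ by Lemma A.1. Let $\widehat\Delta$ be its sample mean. Since $|T|\le2$, Hoeffding's inequality and Theorem 4.2 give the following.

**Corollary 5.1.** *With probability at least $1-\alpha$, simultaneously for all $k\ge5$,*
$$\varepsilon_k\le Ck^3\Big(\widehat\Delta+\sqrt{8\log(2/\alpha)/n}\Big)^{1/6}.$$

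A calibrated model can thus be certified to accuracy $\delta$ on $k!$ outcomes from polynomially many annotations in $k$ and $1/\delta$. No annotation involves more than five responses.

**Benchmark Design.** Pairwise comparisons, best-of-four choices and complete rankings of four cannot certify calibration on long lists, even with unlimited data. Nor can winner and runner-up data on lists of bounded length.

**Heterogeneous Annotators.** Suppose a PL model is miscalibrated on some group of annotators of positive probability. By Theorem 4.2, no behaviour of the other annotators can make it $(3,5)$-calibrated on the population. The defect appears in $\Delta$ even if annotator identities are never recorded.

## 6. Discussion, Conclusion and Future Work

**Practical Considerations.** The constants and exponents are not optimized, and we report no experiments. Our hypotheses condition on the whole prediction for a short list, so they are stronger than the rankwise notions of Thies et al. As in their framework, the ranking of a sublist is the restriction of the full ranking. Theorem 4.3 concerns fixed $k$ and large $m$, and makes no claim at $k=m$.

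**Conclusion.** For PL reward models, the calibration hierarchy ends at the top three of five. One statistic of that observation decides calibration at every length.

**Future Work.** It remains to find the optimal dependence on $k$ and $\Delta$, and to classify the noise laws whose hierarchy collapses. We also do not know whether five is optimal for Mallows models.

## Impact Statement

These results may inform the design of preference benchmarks. A certificate applies to the distribution of prompts, responses and annotators on which it was obtained.

## References

- Błasiok, J., Gopalan, P., Hu, L., and Nakkiran, P. A unifying theory of distance from calibration. *STOC*, 2023.
- Borga, J., Chatterjee, S., and Diaconis, P. Permuton and local limits for the Luce model. arXiv:2509.07729, 2025.
- Chen, K.-T. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.*, 65, 1957.
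- Cox, D. R. Regression models and life-tables. *J. R. Stat. Soc. B*, 34, 1972.
- Deneufchâtel, M., Duchamp, G. H. E., Hoang Ngoc Minh, V., and Solomon, A. I. Independence of hyperlogarithms over function fields via algebraic combinatorics. *CAI*, 2011.
- Glebov, R., Grzesik, A., Klimošová, T., and Král', D. Finitely forcible graphons and permutons. *J. Combin. Theory B*, 110, 2015.
- Gopalan, P., Hu, L., and Rothblum, G. N. On computationally efficient multi-class calibration. *COLT*, 2024.
- Hakavuori, E. ODE trajectories as abnormal curves in Carnot groups. arXiv:2006.09783, 2020.
- Halpern, D., Micha, E., Procaccia, A. D., and Shapira, I. Pairwise calibrated rewards for pluralistic alignment. 2025.
- Hàn, H., Kiwi, M., and Pavez-Signé, M. Quasi-random words and limits of word sequences. arXiv:2003.03664, 2020.
- Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
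- Hoeffding, W. A non-parametric test of independence. *Ann. Math. Statist.*, 19, 1948.
- Kakade, S. M. and Foster, D. P. Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 74, 2008.
- Král', D. and Pikhurko, O. Quasirandom permutations are characterized by 4-point densities. *Geom. Funct. Anal.*, 23, 2013.
- Lin, D. Y., Wei, L. J., and Ying, Z. Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika*, 80, 1993.
- Starr, S. Thermodynamic limit for the Mallows model on $S_n$. *J. Math. Phys.*, 50, 2009.
- Thies, S. M. A. R., Bengs, V., Kaufmann, T., Vollmer, S. J., and Hüllermeier, E. Calibrated preference learning: The case of label ranking. *ICML*, 2026. arXiv:2605.30447.
- Widmann, D., Lindsten, F., and Zachariah, D. Calibration tests in multi-class classification: A unifying framework. *NeurIPS*, 2019.
- Yanagimoto, T. On measures of association and a related problem. *Ann. Inst. Statist. Math.*, 22, 1970.

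## A. Proofs

### A.1 Implication Results

We treat the PL and logistic models together, since the latter leads to the Mallows case. We also give items colours, which are needed only for Theorem 4.3.

A *marked measure* is the law $\mu$ of a triple $(c,s,U)\in[Q]\times\mathbb R\times[0,1]$ in which $U$ is uniform. Independent draws $(c_i,s_i,U_i)$ are ranked by increasing $U_i$.

A function of colours, scores and possibly a ranking is *admissible* if it takes values in $[-1,1]$ and is 1-Lipschitz in each score. Its residual $R_F$ is $F$ minus its mean over a ranking drawn from $q^s$. By (S1), every test $F(q^s,\rho)$ is admissible.

In both models $p_{ij}$, $r_{ij}$ and $\kappa_{ij}$ are defined with $\sigma$, as in Section 4. Put
$$A^{ij}_u=\begin{cases}\{\min(U_i,U_j)\le u\}&\text{(PL)},\\ \{\text{exactly one of }U_i,U_j\text{ is at most }u\}&\text{(logistic)},\end{cases}$$
$$T^c=r_{12}r_{34}\Big(\mathbf 1\{c_1=c_3,\,c_2=c_4\}\,e^{-|s_1-s_3|-|s_2-s_4|}+\kappa_{12}\kappa_{34}\Big)\mathbf 1\big(A^{12}_{U_5}\cap A^{34}_{U_5}\big).$$
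This is a function of the colours, scores and ranking of five items. For PL with one colour it equals $T$.

**Lemma A.1.** *For fixed colours there is a $(3,5)$-test $F$ with $T^c(s,\rho)=C\,R_F(q^s,\rho)$.*

*Proof.* *Dependence on the top three.* In the logistic case, the event in $T^c$ says that item 5 is third and that one item of each pair precedes it. In the PL case, suppose first that item 5 is in the top three. Then all its predecessors are visible, which determines the event and, on the event, both winners. Otherwise the top three lie in $\{1,2,3,4\}$. Then the event holds and both winners are visible.

*Mean zero under $q^s$.* PL ranks by independent exponential clocks with rates $\theta_i$. The winner of $\{1,2\}$ is independent of its winning time and of the other clocks, so the factor $r_{12}$ makes the mean zero.

In the logistic case, condition on the utilities of items 3, 4 and 5, and let $t$ be the last of these. The odds that item $i$ exceeds $t$ are $e^{s_i-t}$. Given that exactly one of items 1 and 2 does, it is item 1 with probability $p_{12}$. Again the mean is zero.

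*Lipschitz dependence.* We have $e^{-|s_i-s_j|}=\min(p_{ij},p_{ji})/\max(p_{ij},p_{ji})$, so $T^c$ is Lipschitz in the numbers $p_{ij}$. For PL these are probabilities under $q^s$. For logistic noise, $|(\log\sigma')'|\le1$ gives
$$W'(d)=\int\sigma'(x)\sigma'(d-x)\,dx\ge\sigma'(d)\int\sigma'(x)e^{-|x|}\,dx.$$
Hence $p_{ij}$ is a Lipschitz function of the probability $W(s_i-s_j)$.

In both cases $T^c/C$ is a bounded 1-Lipschitz function of $q^s$. For each top-three prefix, extend it to all laws with the same Lipschitz constant and truncate to $[-1,1]$. This gives $F$. ∎

For a marked measure $\mu$, define
$$M_u(g)=\mathbb E\big[r_{12}\,g(c_1,c_2,s_1,s_2)\,\mathbf 1(A^{12}_u)\big],\qquad d(u)=\sup_{g\text{ admissible}}|M_u(g)|.$$
Let $M_u^{ab}$ be the signed measure on $\mathbb R^2$ obtained by restricting $M_u$ to the colours $(a,b)$. For a finite signed measure $M$ on $\mathbb R^2$, write
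$$\|M\|^2=\iint e^{-\|x-y\|_1}\,dM(x)\,dM(y).$$
The kernel has Fourier transform $4/((1+\xi_1^2)(1+\xi_2^2))$, so $\|M\|^2\ge0$. For smooth compactly supported $\phi$, Parseval's identity and Cauchy–Schwarz give
$$\Big|\int\phi\,dM\Big|\le\frac{\|M\|}2\Big(\int\phi^2+(\partial_1\phi)^2+(\partial_2\phi)^2+(\partial_1\partial_2\phi)^2\Big)^{1/2}.\tag{1}$$
Given $U_5=u$, the two pairs are independent and identically distributed. Therefore
$$\Delta(\mu):=\mathbb E_\mu T^c=\int_0^1N_u^2\,du,\qquad N_u^2:=\sum_{a,b}\|M_u^{ab}\|^2+M_u(\kappa_{12})^2\in[0,2].\tag{2}$$

**Lemma A.2.** *For every $u$, we have $d(u)\le C(QN_u)^{4/11}$.*

*Proof.* Let $0<\delta\le1/e$ satisfy $\delta^{5/2}\ge QN_u$, and put $L=\log(1/\delta)$. It suffices to prove $d(u)\le CL\delta$. Indeed, $L\delta\le C\delta^{10/11}$, and if no such $\delta$ exists the lemma follows from $d(u)\le1$.

Call an interval $[n,n+1)$ with $n\in\mathbb Z$ *heavy* if it contains $s$ with probability at least $\delta$. There are at most $1/\delta$ heavy intervals. Let $H$ be their union, and put
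$$\psi=(1-\operatorname{dist}(s_1,H))_+,\qquad \omega=\min\{1,(L+1-|s_1-s_2|)_+\},$$
with $\psi=0$ if $H$ is empty. Let $g$ be admissible.

*Close pairs.* The function $g\omega(1-\psi)$ vanishes unless $s_1\notin H$ and $|s_1-s_2|<L+1$. Given $s_2$, this event has probability at most $(2L+4)\delta$.

For each pair of colours, $g\omega\psi$ is bounded by 1 and 3-Lipschitz in each score. Mollify it at scale $\delta$. The result $\phi$ is uniformly within $C\delta$ of $g\omega\psi$ and has support of area at most $CL/\delta$. Its first derivatives are bounded by $C$, and its mixed derivative by $C/\delta$. Apply (1) and use $\sum_{a,b}\|M_u^{ab}\|\le QN_u$. This gives
$$|M_u(g\omega)|\le CL\delta+C(L/\delta^3)^{1/2}QN_u\le CL\delta.\tag{3}$$

*Distant pairs.* Checking the two outcomes of the comparison shows that
$$|r_{12}|=2p_{12}p_{21}+\kappa_{12}r_{12}.$$
Where $\omega<1$ we have $p_{12}p_{21}\le e^{-L}=\delta$. Consequently
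$$|M_u(g(1-\omega))|\le\mathbb E\big[|r_{12}|(1-\omega)\mathbf 1(A^{12}_u)\big]\le2\delta+M_u(\kappa_{12})-M_u(\kappa_{12}\omega).$$
Here $|M_u(\kappa_{12})|\le N_u\le\delta$. Since $\kappa_{12}$ is admissible, (3) bounds the last term. ∎

The next identity reduces the PL residual of any list to pairwise residuals.

**Lemma A.3.** *In the PL model, let $F$ be admissible on $k$ items. Let $w_{ab}$ be the ordered list of the items that precede both $a$ and $b$. Then, for every ranking,*
$$R_F=\sum_{a<b}r_{ab}\,G_{ab}(c,s,w_{ab}),$$
*where each $G_{ab}(\cdot,\cdot,w)/5$ is admissible.*

*Proof.* For a prefix $w$, let $V(w)$ be the PL mean of $F$ given that the ranking starts with $w$. Let $\Theta_w$ be the total weight of the items outside $w$. Put
$$G_{ab}(w)=\frac{\theta_a+\theta_b}{\Theta_w}\big(V(wa)-V(wb)\big).$$
The product $r_{ab}G_{ab}$ is symmetric in $a$ and $b$. Suppose $a$ comes directly after $w$. Then $r_{ab}=\theta_b/(\theta_a+\theta_b)$ for every later item $b$, and so
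$$V(wa)-V(w)=\sum_{b\notin wa}\frac{\theta_b}{\Theta_w}\big(V(wa)-V(wb)\big)=\sum_{b\notin wa}r_{ab}G_{ab}(w).$$
Sum over the successive prefixes. The left side telescopes to $R_F$. On the right, each pair occurs once, at the step when its winner is selected.

The quantity $V(w)$ averages $F$ over the PL law of the remaining items, so it is 2-Lipschitz in each score by (S1). The prefactor in $G_{ab}$ is a probability under that law, so it is $\tfrac12$-Lipschitz. Thus $|G_{ab}|\le2$ and $G_{ab}$ is 5-Lipschitz. ∎

**Proposition A.4.** *For every marked measure $\mu$ and every admissible $F$ on $k$ items,*
$$|\mathbb E_\mu R_F|\le Ck^3\big(Q^2\Delta(\mu)\big)^\gamma,$$
*where $\gamma=1/6$ for PL and $\gamma=1/11$ for the logistic model.*

*Proof.* Put $D=Q^2\Delta(\mu)$. Since $|R_F|\le2$, we may assume $D\le1$. Lemma A.2, (2) and Jensen's inequality give
$$\frac1t\int_{1-t}^1d(u)\,du\le C(D/t)^{2/11}\qquad(0<t\le1).\tag{4}$$

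*PL case.* We have $d(1)\le d(u)+(1-u)^2$. Average this over $[1-t,1]$ with $t=D^{1/12}$, or let $t\to0$ if $D=0$. We obtain $d(1)\le CD^{1/6}$. Taking $t=1$ in (4) also gives $\int_0^1d\le CD^{1/6}$.

Fix $a<b$ and condition on the other draws. Let their $U$-values be $u_1<\dots<u_{k-2}$, and set $u_0=0$ and $u_{k-1}=1$. On the event $u_l<\min(U_a,U_b)\le u_{l+1}$, the prefix $w_{ab}$ is constant. There $G_{ab}$ is a function $g_l$ of the colours and scores of $a$ and $b$, with $g_l/5$ admissible. The conditional mean of $r_{ab}G_{ab}$ therefore has absolute value
$$\Big|\sum_{l=0}^{k-2}\big(M_{u_{l+1}}(g_l)-M_{u_l}(g_l)\big)\Big|\le10\sum_{i\ne a,b}d(U_i)+5d(1).$$
Each $U_i$ is uniform, so the expectation of this bound is at most $CkD^{1/6}$. Now sum over pairs using Lemma A.3.

*Logistic case.* For $0<u<1$, let $t(u)$ solve $\mathbb E\,\sigma(s+t(u))=u$. Let $\mu^*$ have the same law of $(c,s)$ as $\mu$, with $P(U\le u\mid c,s)=\sigma(s+t(u))$. This is a marked measure. Given their colours and scores, independent draws from it are ranked according to $q^s$. Hence $\mathbb E_\mu R_F=\mathbb E_\mu F-\mathbb E_{\mu^*}F$.

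Fix $u$. Under $\mu$, write $z=\mathbf 1\{U\le u\}$ and $a=\sigma(s+t(u))$. Since $\mathbb Ez=\mathbb Ea$, we may put
$$\beta=\mathbb E\,z(1-a)=\mathbb E\,(1-z)a.$$
For two draws let $v=a_1(1-a_2)+a_2(1-a_1)$. Then $p_{12}=a_1(1-a_2)/v$, and therefore
$$v\,r_{12}\mathbf 1(A^{12}_u)=z_1(1-a_1)(1-z_2)a_2-(1-z_1)a_1z_2(1-a_2).$$
Multiply by an admissible $f(c_1,s_1)$ and take expectations. This gives $M_u(fv)=\beta\,\mathbb E f(z-a)$. The function $fv/2$ is admissible, and $|\mathbb Ef(z-a)|\le\mathbb E|z-a|=2\beta$. It follows that
$$|\mathbb Ef(z-a)|\le2\sqrt{d(u)}.\tag{5}$$

Now replace the $k$ draws from $\mu$ by draws from $\mu^*$, one at a time. Given the other draws, $F$ as a function of the current draw has the form
$$f_0(c,s)+\sum_if_i(c,s)\mathbf 1\{U\le U_i\},$$
where $i$ runs over the other draws and each $f_i/2$ is admissible. Each $U_i$ is uniform under either measure. By (5) and (4), one replacement changes $\mathbb EF$ by at most $4k\int_0^1\sqrt d\le CkD^{1/11}$. Summing over the $k$ replacements proves the claim. ∎

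**Passage to finitely many items.** Fix scores $s\in\mathbb R^m$, a ranking $\pi$ and a colouring $c:[m]\to[Q]$. Define a marked measure $\mu_{s,\pi}$ by drawing $U$ uniformly and attaching the colour and score of the item in position $\lceil mU\rceil$.

With probability at least $1-k^2/m$, $k$ draws select distinct items. Given this, they form a uniform $k$-list ranked by $\pi$. In particular,
$$|\Delta(\mu_{s,\pi})-\operatorname{avg}_BT^c|\le C/m,\tag{6}$$
and $\mathbb E_{\mu_{s,\pi}}R_F$ is within $Ck^2/m$ of $\operatorname{avg}_BR_F$. For random $(s,\Pi)$ and a fixed colouring, Proposition A.4 and Jensen's inequality now give
$$\mathbb E\sup_{F\text{ admissible}}|\operatorname{avg}_BR_F|\le Ck^3\Big(Q^2\big(|\mathbb E\operatorname{avg}_BT^c|+1/m\big)\Big)^\gamma.\tag{7}$$

**Proof of Theorem 4.1.** Lemma A.1 gives $|\Delta|\le C\varepsilon_{3,5}$. The first displayed inequality moves the supremum inside the expectation. The second is (7) with $Q=1$. ∎

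**Proof of Theorem 4.2.** By exchangeability, $\Delta$ and $\varepsilon_k$ do not depend on the number $m$ of items retained. Letting $m\to\infty$ in (6) and in Theorem 4.1 gives $\Delta\ge0$ and $\varepsilon_k\le Ck^3\Delta^{1/6}$. Marginalization contracts TV, so a $(3,5)$-test yields a $(k-1,k)$-test with the same residual for every $k\ge5$. Thus $\Delta\le C\varepsilon_k$.

*(1) ⇒ (2).* Define $T_k$ like $T$, but require both winners to precede all of the items $5,\dots,k$. The arguments of Lemma A.1 show that $T_k$ depends only on the score differences and the top three, and has mean zero under $q^s$. Hence $\mathbb ET_k=0$.

Under a marked measure, the minimum of $U_5,\dots,U_k$ has density $(k-4)(1-u)^{k-5}$. For the measure $\mu_{s,\Pi}$ of the first $m$ items we therefore have
$$\mathbb E\int_0^1N_u^2\,(k-4)(1-u)^{k-5}\,du\le Ck^2/m.$$
Since $0\le N_u^2\le2$, it follows that $\mathbb E\Delta(\mu_{s,\Pi})\le2t+Ck^2t^{5-k}/m$ for every $t\in(0,1)$. Let $m\to\infty$ and then $t\to0$. By (6), $\Delta=0$.

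*(2) ⇒ (3).* For admissible $F$ and every $m\ge k$, exchangeability gives
$$\mathbb E[R_F(s_{[k]},\Pi_{[k]})\mid Z]=\mathbb E[\operatorname{avg}_BR_F\mid Z].$$
By (7), the right side tends to zero in $L^1$ as $m\to\infty$. So the left side vanishes. Take $F=f(s)\mathbf 1\{\text{ranking}=\rho\}$. For every bounded Lipschitz $f$ and every event $E$ determined by $Z$, we get
$$\mathbb E\Big[\mathbf 1_E\,f(s_{[k]})\big(\mathbf 1\{\Pi_{[k]}=\rho\}-q^{s_{[k]}}[\rho]\big)\Big]=0.$$
Bounded Lipschitz functions determine finite signed measures, so statement 3 follows.

*(3) ⇒ (4) ⇒ (1).* The first implication is the tower property. The second follows by summing over rankings with a given top three. ∎

To test lists separately, we use an independent copy of the data to colour the items.

**Lemma A.5.** *For a PL or logistic model, suppose $|\mathbb E\operatorname{avg}_BT^c|\le\eta$ for every colouring of $[m]$. Then every $(k-1,k)$-test $F$ satisfies*
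$$\operatorname{avg}_Be_F(B)^2\le Ck^3(\eta+1/m)^{1/15}.$$

*Proof.* We may assume $\eta+1/m\le1$. Let $(s',\Pi')$ be an independent copy of $(s,\Pi)$, and put $H(B)=R_F(q^{s'_B},\Pi'_B)$. Then
$$\operatorname{avg}_Be_F(B)^2=\mathbb E\operatorname{avg}_BH(B)\,R_F(q^{s_B},\Pi_B).\tag{8}$$
Condition on $(s',\Pi')$ and fix an integer $n\le m$. Let $\Pi'(i)$ be the position of item $i$, and let $b_i=\frac1m\sum_jW(s'_i-s'_j)$. Give item $i$ the colour $(\lceil n\Pi'(i)/m\rceil,\lceil nb_i\rceil)$, so that $Q=n^2$.

Draw a tuple $B$ of $k$ independent uniform items. Obtain $\tilde B$ by replacing each entry independently with a uniform item of the same colour. Then $\tilde B$ has the same law as $B$. Set $H=0$ on tuples with repetitions.

With probability at least $1-Ck^2/n$, the first colour coordinates in $B$ are distinct. In that case neither tuple has repetitions, and $\Pi'_B=\Pi'_{\tilde B}$. Moreover, if $i$ and $\tilde\imath$ have the same colour, monotonicity of $W$ gives
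$$\frac1m\sum_j|W(s'_i-s'_j)-W(s'_{\tilde\imath}-s'_j)|=|b_i-b_{\tilde\imath}|\le\frac1n.$$
Apply this to the two members of each pair in turn, using $W(-d)=1-W(d)$. By (S2), $\mathbb E\,\mathrm{TV}(q^{s'_B},q^{s'_{\tilde B}})\le k^2/n$. Since $R_F$ is 4-Lipschitz in $q$, we obtain $\mathbb E|H(B)-H(\tilde B)|\le Ck^2/n$.

The function $\bar H(B)=\mathbb E[H(\tilde B)\mid B]$ depends only on the colours of $B$. It satisfies $\operatorname{avg}_B|H-\bar H|\le Ck^2/n$, since restricting to tuples without repetitions costs only $Ck^2/m$. Also, $\bar HF/2$ is admissible and has residual $\bar HR_F/2$. By (7), the quantity in (8) is at most
$$Ck^2/n+Ck^3\big(n^4(\eta+1/m)\big)^{1/11}.$$
The exponent $1/11$ is valid for PL too, because the left side of (7) is at most 2. Take $n=\lceil(\eta+1/m)^{-1/15}\rceil$. ∎

**Proof of Theorem 4.3.** *PL and logistic models.* On a fixed list the colours are constants. Lemma A.1 therefore gives $|\mathbb E\operatorname{avg}_BT^c|\le C\bar\varepsilon_{3,5}$ for every colouring.

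By the Arzelà–Ascoli theorem, the $(k-1,k)$-tests have a finite $\delta/4$-net $\mathcal N$ in the uniform norm, depending only on $k$ and $\delta$. Lemma A.5 yields
$$\bar\varepsilon_k\le\frac\delta2+\sum_{F\in\mathcal N}\operatorname{avg}_B|e_F(B)|\le\frac\delta2+C|\mathcal N|k^{3/2}(\bar\varepsilon_{3,5}+1/m)^{1/30}.$$
This is at most $\delta$ when $\eta$ is small enough.

*Mallows models.* Fix $(\tau,\lambda)$ and let $\Pi$ have this Mallows law $h$. Put $s_i=-\lambda\tau(i)$, where $\tau(i)$ is the position of $i$ in $\tau$. We compare $h$ with the logistic model $q^s$.

Let $S$ be the set of the top $l$ items of $\Pi$. The number of pairs between $S$ and its complement on which $\Pi$ and $\tau$ disagree is $\sum_{i\in S}\tau(i)-l(l+1)/2$. Summing over the internal orders of the two parts contributes a factor that depends only on $l$, $m$ and $\lambda$. Therefore
$$P(S)\propto\exp\sum_{i\in S}s_i.$$

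Take four distinct items, numbered $1,\dots,4$. Condition on $S$ containing exactly one of $\{1,2\}$ and exactly one of $\{3,4\}$. By the product formula, the two choices are independent, with probabilities $p_{12}$ and $p_{34}$. So $r_{12}r_{34}$ has conditional mean zero.

Under $\mu_{s,\Pi}$, the event $U\le u$ agrees with membership in the top $\lfloor mu\rfloor$ items, except with probability at most $1/m$. Four draws select distinct items, except with probability $C/m$. Thus, for the logistic statistic, $\mathbb EN_u^2\le C/m$ for every $u$ and every colouring. By (2) and (6), Lemma A.5 applies with $\eta=C/m$ to the constant predictor $q^s$ and the data $\Pi$. The test $F=\mathbf 1\{\text{ranking}=\rho\}$ gives
$$\operatorname{avg}_B\big(h_B[\rho]-q^{s_B}[\rho]\big)^2\le Ck^3m^{-1/15}.$$
Hence, for each fixed list length, $\operatorname{avg}_B\mathrm{TV}(h_B,q^{s_B})\to0$ as $m\to\infty$, uniformly in $(\tau,\lambda)$.

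Now take an arbitrary Mallows predictor and an arbitrary law of $(X,\Pi)$. Residuals are 4-Lipschitz in the prediction. The errors $\bar\varepsilon_{3,5}$ and $\bar\varepsilon_k$ therefore differ from those of the associated logistic predictor by amounts that tend to zero uniformly as $m\to\infty$. The logistic case completes the proof. ∎

### A.2 Exclusiveness Results

In both constructions $Z$ is constant. Each item independently receives one of two equally likely types, which fixes its score. Utilities are independent given the types, and higher utility is preferred.

**Proof of Theorem 4.4.** Assume $K\ge4$. Choose an irrational $\theta>1$ with $\theta/(1+\theta)>1-\delta$. Type L has score $0$ and utility uniform on $[0,1]$. Type H has score $\log\theta$ and a continuous utility distribution function $y$ on $[0,1]$. For $y(x)=x^\theta$ the ranking given the types is exactly PL, since the negative logarithms of the utilities are exponential with rates $1$ and $\theta$.

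Consider the finitely many moments
$$J_{ab}(y)=\int_0^1x^ay(x)^b\,dx,\qquad a\ge0,\ b\ge1,\ a+b\le K.$$

*Step 1: given the types, these moments determine the required probabilities.* A *pivot event* specifies exactly which items lie above one given item. On at most $K$ items its probability is $\int p(x,y)\,dx$ or $\int p(x,y)\,dy$, for a polynomial $p$ of degree less than $K$. After integration by parts, this is determined by the moments. Specifying the winner and the runner-up is a pivot event for the runner-up. This handles all top-two probabilities.

Now take four items. By symmetry within types, it suffices to determine the law of the word of types, read from best to worst. This is trivial if all types agree. If exactly one item has a different type, its position is described by pivot events.

With two items of each type, the top-two probabilities determine
$$P(\mathrm{LLHH}),\quad P(\mathrm{HHLL}),\quad P(\mathrm{LHLH})+P(\mathrm{LHHL}),\quad P(\mathrm{HLHL})+P(\mathrm{HLLH}).$$
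An L item beats an H item with probability $J_{01}$, and disjoint comparisons are independent. Hence
$$J_{01}^2=P(\mathrm{LLHH})+\tfrac12P(\mathrm{LHLH}),\qquad(1-J_{01})^2=P(\mathrm{HHLL})+\tfrac12P(\mathrm{HLHL}).$$
All six probabilities are therefore determined.

*Step 2: changing the upper tail while keeping the moments.* At $y=x^\theta$, the derivative of $J_{ab}$ in the direction $\phi$ is $b\int x^{a+\theta(b-1)}\phi\,dx$. The exponents are distinct because $\theta$ is irrational, so these power functions are linearly independent on $[\frac14,\frac12]$. We can thus choose smooth functions $\phi_l$ supported in that interval for which the matrix of derivatives is square and invertible. Put
$$y_{t,v}(x)=\min\Big\{1,\Big(\frac x{1-t}\Big)^\theta\Big\}+\sum_lv_l\phi_l(x).$$
The moments of $y_{t,v}$ are polynomials in $v$ whose coefficients are continuous in $t$. The implicit function theorem gives $v(t)\to0$ as $t\to0$ such that $y_{t,v(t)}$ has the same moments as $x^\theta$. For small $t>0$ it is a distribution function, since its first term has derivative bounded away from zero on $[\frac14,\frac12]$. Use it for type H.

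By Step 1, the model has the stated calibration properties. But H utilities are at most $1-t$, so the best of $k$ items has type L with probability tending to one. With probability tending to one the maximal score is that of type H, and the predicted probability that the best item has type H tends to $\theta/(1+\theta)$. ∎

**Proof of Corollary 4.5.** If $j\ge3$ and $k\ge5$, then $(j,k)$-calibration implies $(3,k)$-calibration, and Theorem 4.2 applies. Otherwise the stream of Theorem 4.4 with $K\ge k$ is $(j,k)$-calibrated. It is not even top-1 calibrated on long lists. ∎

**Proof of Theorem 4.6.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Type $a\in\{0,1\}$ has score $a$. The model is exact for the utility densities $f_a(t)=\varphi(t-a)$. For a word $w=a_1\cdots a_n$ and an interval $I$, put
$$S_w^I=\int_{t_1<\dots<t_n,\ t_i\in I}\ \prod_if_{a_i}(t_i)\,dt,\qquad S^I_\emptyset=1.$$
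For any two utility densities, the types of $n$ items read from worst to best spell $w$ with probability $n!\,2^{-n}S_w^{\mathbb R}$. We will make the support of $f_1$ bounded above while preserving $S_w^{\mathbb R}$ for all $|w|\le K$.

We use the following facts (Chen, 1957). Work in the algebra of noncommuting polynomials in $e_0,e_1$, truncated above degree $K$. Let $\mathfrak g$ be the Lie algebra generated by $e_0$ and $e_1$. For integrable $f_0,f_1$, the element $S^I=\sum_{|w|\le K}S_w^Ie_w$ lies in the Lie group $\exp\mathfrak g$. It is multiplicative under concatenation of intervals. Write $S(t)=S^{[0,t]}$, so that $S_{wa}'=S_wf_a$.

*Step 1: the functions $S_w(t)$ are linearly independent.* They extend to entire functions. We prove independence over the differential field $\mathbb F=\mathbb R(t,e^t,e^{-t^2/2})$, which contains $f_0$ and $f_1$. The reduction to a single integration follows Deneufchâtel et al. (2011).

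Order words by length and then lexicographically. Suppose there is a nontrivial relation $\sum c_wS_w=0$ over $\mathbb F$. Choose one whose largest word $w^*$ is minimal, and normalize it so that $c_{w^*}=1$. Its derivative involves only smaller words, and so it is trivial. Thus
$$c_w'=-f_0c_{w0}-f_1c_{w1}\qquad\text{for all }w.$$
In particular, $c_w$ is constant whenever $|w|=|w^*|$. The word $w^*$ is nonempty. Apply the displayed equation to the word obtained by deleting its last letter. Integrating shows that
$$\alpha_0\Phi(t)+\alpha_1\Phi(t-1)\in\mathbb F$$
for constants $\alpha_0,\alpha_1$ that are not both zero. Since $\mathbb F$ is invariant under translation, we may assume $\alpha_0=1$. Dividing by $\varphi$ gives an element of $\mathbb F$ that equals $\Phi(t)/\varphi(t)+O(e^t)$ as $t\to-\infty$.

By taking dominant terms in its numerator and denominator, every nonzero element of $\mathbb F$ can be written as
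$$R(t)\,e^{jt-lt^2/2}\big(1+O(e^{t/2})\big)\qquad(t\to-\infty),$$
with $R$ rational and $j,l$ integers. Since $\Phi/\varphi\sim1/|t|$, our element has $j=l=0$. So $\Phi/\varphi$ has the same asymptotic expansion as a rational function, and that expansion must converge for large $|t|$. But it is the series $\sum_{n\ge0}(-1)^n(2n-1)!!\,|t|^{-2n-1}$, which diverges. This is a contradiction.

*Step 2: perturbations on $[0,1]$ reach a neighbourhood of $S(1)$.* Perturb $(f_0,f_1)$ on $[0,1]$ in a continuous direction $(v_0,v_1)$. By variation of constants, the derivative $\dot S(1)$ satisfies
$$\dot S(1)S(1)^{-1}=\int_0^1S(t)\big(v_0(t)e_0+v_1(t)e_1\big)S(t)^{-1}\,dt.$$
Put $\operatorname{ad}_w=\operatorname{ad}_{e_{a_1}}\cdots\operatorname{ad}_{e_{a_n}}$. Conjugation by $S(t)$ equals $\sum_wS_w(t)\operatorname{ad}_w$, because both solve $Y'=Y\operatorname{ad}_{f_0e_0+f_1e_1}$ with $Y(0)$ the identity.

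Suppose a linear functional $\ell$ on $\mathfrak g$ annihilates all these derivatives. Then $\sum_wS_w(t)\,\ell(\operatorname{ad}_we_a)=0$ for $t\in[0,1]$ and both values of $a$. By Step 1, $\ell$ vanishes on all the brackets $\operatorname{ad}_we_a$. These span $\mathfrak g$, so $\ell=0$.

The differential is therefore surjective, and it remains so on some finite-dimensional space of directions. By the submersion theorem, every group element near $S(1)$ is attained by a perturbation small enough to keep both densities positive.

*Step 3: removing the tail.* Set $f_1=0$ on $(r,\infty)$, where $r>1$. This changes $S^{[1,\infty)}$ to an element $\tilde S_r$ that tends to $S^{[1,\infty)}$ as $r\to\infty$. For large $r$, Step 2 gives a perturbation on $[0,1]$ that changes $S^{[0,1]}$ to
$$S^{[0,1]}\,S^{[1,\infty)}\,\tilde S_r^{-1}.$$
By multiplicativity, the two changes together preserve $S^{\mathbb R}$. Its terms of degree one show that the new functions are probability densities. Its remaining terms show that Thurstone's model is sub-$K$ calibrated on the resulting stream.

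Type 1 utilities are now bounded above, while type 0 utilities are not. The best of $k$ items therefore has type 0 with probability tending to one. Under the model it has type 1 with probability tending to one, because the maxima of the two types are $\sqrt{2\log k}+o_P(1)$ and $1+\sqrt{2\log k}+o_P(1)$. ∎
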